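# A Nearly Tight Lower Bound for Deterministic Decomposition of Linear Programs via Checkable Block Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benders, Dantzig–Wolfe, proximal and barrier decomposition differ in the problems they hand to the blocks of a linear program. Cox's scheme of accuracy certificates hands them only linear programs. Run with the center of gravity method, it solves a normalized problem with $d$ linking variables and constraints in total to accuracy $\varepsilon$ in $O(d\ln(1/\varepsilon))$ calls. We let each block solve any problem whose answer can be checked by one product with the block's hidden matrix and one with its transpose. We prove that for $\varepsilon\le(d+1)^{-120}$ every deterministic method still needs $\Omega(d\ln(1/\varepsilon)/\ln(d+1))$ calls, on programs with two blocks of polynomial size. In this range, stronger solvers can therefore save at most a factor $O(\ln(d+1))$.

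## 1 Introduction

We study the Linear Programming problem considered by Cox [3], scaled so that the variables lie in the unit box:

$$
\mathrm{Opt}=\min_{x=[x_1;x_2]}\left\{c^Tx:\ \begin{array}{l}A^{11}x_1+A^{12}x_2\le b_1\\ A^{21}x_1+A^{22}x_2\le b_2\\ \|x\|_\infty\le1\end{array}\right\}.\tag{1}
$$

The matrix $A^{11}$ is $m_1\times n_1$. There are $n_2$ linking variables $x_2$ and $m_2$ linking constraints, and we put $d=n_2+m_2\ge1$. Call $x$ *block feasible* if it lies in the box and satisfies the first group of constraints. Set

$$
\mathrm{res}(x)=A^{21}x_1+A^{22}x_2-b_2,\qquad F(x)=c^Tx+\|[\mathrm{res}(x)]_+\|_1 .
$$

An *$\varepsilon$-solution* is a block feasible $x$ with $F(x)\le \mathrm{Opt}+\varepsilon$. Two assumptions are in force throughout.

- **(i)** $A^{11}=\mathrm{Diag}(A_1,A_2)$, and each block $A_k$ is accessible only through a solver. All other data are known.
- **(ii)** The problem is *normalized*. This means that $|c^Tx|+\|\mathrm{res}(x)\|_1\le1$ on the box, every $x_2$ in the box extends to a block feasible point, and $F(x)\ge\mathrm{Opt}$ for all block feasible $x$.

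The scheme of [3] starts from the premise that linear programs with matrix $A^{11}$ are easy for all objectives and right-hand sides. Yet it uses only a $d$-parameter family of them. A method could also tighten or drop individual rows, inspect slacks, impose trust regions, or add proximal and barrier terms. This raises the question: *how many calls can a method save by asking more of the blocks?*

We show that, for deterministic methods at high accuracy, the saving is small. We allow any block solver whose answer can be checked by $p$ products with $A_k$ and $p$ products with $A_k^T$. Each device just listed has $p=1$. For $\varepsilon\le(d+p)^{-120}$, Theorem 1 gives the worst-case lower bound

$$
\frac{\max\{1,d/p\}}{600}\cdot\frac{\ln(1/\varepsilon)}{\ln(d+p)}\tag{2}
$$

on the number of calls. For $p=1$, accuracy certificates attain this bound within a factor $O(\ln(d+1))$. For $d=1$, they attain it within an absolute constant for every $p$. In particular, with even one linking variable or one linking constraint, no such method converges superlinearly at a rate independent of the size of the blocks.

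Section 2 reviews two cases in which lower bounds are known and records the upper bound. Section 3 treats the general case.

## 2 Two Known Cases

### 2.1 Case A: The Solver Serves as a First Order Oracle

On $Z=[-1,1]^{n_2}\times[0,1]^{m_2}$ consider the induced convex-concave function

$$
\psi(x_2,y_2)=\min_{x_1}\{c^Tx+y_2^T\mathrm{res}(x):\ x\text{ block feasible}\}.
$$

One linear program with matrix $A^{11}$ gives first order information on $\psi$. The accuracy certificates of Nemirovski, Onn and Rothblum [10] turn this information into a solution of (1), as shown in [3] and extended in [4]. The next statement is a standard consequence of that work, which we prove in our normalization. For a computationally efficient cutting plane method, see [6].

**Proposition 1.** *Let (1) be normalized and $0<\varepsilon\le1$. An $\varepsilon$-solution can be found by solving $\lceil3d\ln(4/\varepsilon)\rceil$ linear programs with matrix $A^{11}$. If $d=1$ and $p$ programs are solved per round, any number of rounds exceeding $\ln(4/\varepsilon)/\ln(p+1)$ suffices.*

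**Proof.** At a search point $z_t=(x_2^t,y_2^t)$, let $x^t$ attain $\psi(z_t)$ and let $y_1^t$ be optimal multipliers of the block constraints. Put

$$
e_t=\big(c_2+[A^{12}]^Ty_1^t+[A^{22}]^Ty_2^t,\ -\mathrm{res}(x^t)\big),
$$

where $c=[c_1;c_2]$. The first component is a subgradient of $\psi(\cdot,y_2^t)$. Since $|\psi|\le1$, we have $\langle e_t,z-z_t\rangle\le3$ on $Z$.

Take each search point to be the center of gravity of the current localizer
$$\{z\in Z:\langle e_t,z_t-z\rangle>0\text{ for all previous }t\},$$
and stop early if this set is empty. By Grünbaum's inequality [5], each step multiplies its volume by at most $1-1/\mathrm e$. For $d=1$, a round of $p$ equally spaced points multiplies its length by at most $1/(p+1)$.

Suppose that at the end some $\bar z\in Z$ has $\langle e_t,z_t-\bar z\rangle>\varepsilon$ for all $t$. Then the localizer contains $\bar z+\frac\varepsilon4(Z-\bar z)$, contradicting the volume bound. Hence the minimax theorem gives convex weights $\zeta_t$ with $\sum_t\zeta_t\langle e_t,z_t-z\rangle\le\varepsilon$ on $Z$.

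If $x^*$ solves (1) and $z=(x_2^*,y_2)\in Z$, then

$$
\langle e_t,z_t-z\rangle\ge c^Tx^t+y_2^T\mathrm{res}(x^t)-\psi(x_2^*,y_2^t)\ge c^Tx^t+y_2^T\mathrm{res}(x^t)-\mathrm{Opt}.
$$

Averaging and maximizing over $y_2$ shows that $\sum_t\zeta_tx^t$ is an $\varepsilon$-solution. ∎

Suppose one kind of linking is absent and the method sees only values and subgradients of $\psi$. Then the $\Omega(d\ln(1/\varepsilon))$ bound of Nemirovsky and Yudin [11] for convex minimization applies. That argument does not extend to stronger solvers. If a block stores the hard function as a list of affine pieces, $O(d)$ slack vectors reveal the whole list.

### 2.2 Case B: The Number of Calls Is Less than the Dimension

Lower bounds that permit exact local minimization or proximal steps were obtained by Arjevani and Shamir [1] and by Woodworth and Srebro [14]. They split a chain of terms between two parties, so that each exchange uncovers one more link. Related chains give lower bounds for saddle point problems [8, 12].

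Each link uses a new dimension, so with $d$ shared coordinates these constructions give at most $O(d)$ calls, however small $\varepsilon$ is. The bound of Klein and Young [7] for Dantzig–Wolfe methods is likewise capped by the number of linking constraints.

## 3 General Case

We now allow both a strong solver and many more than $d$ calls. We know of no earlier lower bound in this setting that grows as $\varepsilon\to0$ with $d$ fixed.

### 3.1 Assumptions and Approach

**Assumption.** A *task of width $p$* for a block is a set $\mathcal T$ of quadruples of matrices with $p$ columns. An *answer* for the matrix $A_k$ is a quadruple

$$
(X,\ A_kX,\ Y,\ A_k^TY)\in\mathcal T .
$$

> **S:** *In one call, the method poses a task of width $p$ to each block. Each task must have an answer for every normalized problem with the given known data. The solver returns an answer for each block, and the method must succeed whichever answers are returned.*

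There is no limit on the computation done by the method or the solver. Here are examples, with $(x,s,y,g)$ denoting a quadruple of width 1.

- The program $\min\{\bar c^Tx:A_kx\le\bar b,\ \|x\|_\infty\le1\}$, for arbitrary $\bar b$ and $\bar c$, is a task. It consists of the quadruples with $y\ge0$ that certify either optimality or infeasibility. The optimality conditions are $\|x\|_\infty\le1$, $s\le\bar b$ and $\bar c^Tx=-\bar b^Ty-\|\bar c+g\|_1$. The infeasibility condition is $\bar b^Ty+\|g\|_1<0$. The answer includes all slacks and reduced costs.
- Minimizing $\Phi(x,A_kx)$, for a convex $\Phi$ such that a primal-dual solution always exists, is the task $(-g,y)\in\partial\Phi(x,s)$. This covers Assumption A of [3], as well as proximal, trust region and barrier subproblems.
- Width $p$ covers $p$ such problems solved at once. It also covers a solution returned together with solutions of $p-1$ Newton systems at that point.

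A task concerns one block. Thus the subproblems of cross decomposition [13], which retain one kind of linking, are not tasks.

**Approach.** We answer each task using a tentative matrix. That answer stays valid when we later add a matrix $\Delta$ with $\Delta X=0$ and $\Delta^TY=0$. This is the device of Nemirovsky [9] for matrix-vector products, except that here $X$ and $Y$ may depend on the entire tentative matrix.

The chain of [1, 14] absorbs about $d/p$ calls before the answers use up the shared dimensions. Our main step, Lemma 3, restores all these dimensions at a scale that is only polynomially smaller, without disturbing any answer. We can then zoom in repeatedly, as in [11].

### 3.2 Invisible Changes of a Block

Fix $n_2$, $m_2$, the width $p$, and a number $N\ge1$ of calls. Set

$$
D=d+p,\qquad \Lambda=8D^4,\qquad T=pN,\qquad \kappa=\max\{1,d/p\},\qquad \nu=\Big\lfloor\frac{d-1}{2p+2}\Big\rfloor .
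$$

The construction has $K$ stages, where $K=\lceil N/\nu\rceil$ if $\nu\ge1$ and $K=2N$ if $\nu=0$. In the first case $\nu\ge d/(8p)$, and in the second $d\le4p$. In both cases

$$
K\le 8N/\kappa+1.\tag{3}
$$

Put $J=T+(K+1)(D+1)$ and $B=(K+1)(D+1)\Lambda$. We write vectors of $\mathbf R^D$ as $r=(\theta,\tau,\eta)\in\mathbf R^d\times\mathbf R\times\mathbf R^{p-1}$.

Block $k$ has variables $q_k\in\mathbf R$, $v_k\in\mathbf R^{m_2}$ and $u_k\in\mathbf R^J$. Its *port* is $\pi_k=(x_2,v_k)\in\mathbf R^d$. We drop the index $k$ when discussing a single block. The objective and the linking constraints are

$$
c^Tx=-\frac{q_1+q_2}8+\frac1{8d}\mathbf 1^T(v_2-v_1),\qquad \frac1{4d}(v_1-v_2)\le0 .
$$

Let $r^0(u)=(\theta^0(u),\tau^0(u),\eta^0(u))$ be $B$ times the first $D$ coordinates of $u$. Each block has $2d$ fixed rows, which express

$$
d\Lambda^2q\le\tau^0(u)-\Lambda\|\Lambda\pi-\theta^0(u)\|_\infty .\tag{4}
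$$

It also has $(3T+2)(4DK+1)$ *spare rows* of the form $f(u)\le1$ with $f$ linear. Initially every such $f$ is zero. Only the spare rows will change, so all data outside $A^{11}$ are fixed. Since $D\le2p\kappa$, (3) gives $n_1=O(pN+d)$ and $m_1=O((pN+d)^2)$.

**Lemma 1.** *For any choice of the spare rows, the problem is normalized. Moreover, $-8\,\mathrm{Opt}$ is the maximum of $q_1+q_2$ over block feasible points with $\pi_1=\pi_2$.*

**Proof.** On the box, $|c^Tx|\le\frac12$ and $\|\mathrm{res}(x)\|_1\le\frac12$. Every port in the box is feasible with $u=0$ and $q=-1/d$.

Let $\varphi_k(\pi)$ be the largest feasible $q_k$ at port $\pi$. The spare rows do not involve $\pi$, so by (4) the function $\varphi_k$ is $(1/d)$-Lipschitz in $\|\cdot\|_\infty$. For block feasible $x$, therefore,

$$
8F(x)=-q_1-q_2+\|v_1-v_2\|_1/d\ \ge\ -\varphi_1(\pi_1)-\varphi_2(\pi_1).
$$

Hence the minimum of $F$ over block feasible points is attained with $\pi_1=\pi_2$. Such points are feasible for (1), and $F(x)=c^Tx$ at every feasible point. Both claims follow. ∎

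Whenever a block gives an answer, we *record* for that block the $u$-parts of the columns of $X$, and the columns of $Y$. A block never has more than $T$ recorded vectors of either kind. Call a linear form in $u$ *silent* if it vanishes on all recorded $u$ of the block.

If $f$ is silent and $\omega$ is orthogonal to all recorded columns of $Y$, then adding $\omega_if$ to row $i$, for every $i$, preserves all answers given so far. We use two changes of this kind.

**Lemma 2.** *The following changes can be made while preserving all previous answers.*

1. *Insertion of a silent form $h$. A group of $3T+2$ unused spare rows becomes $\omega_ih\le1$, where $|\omega_i|\le1$ and at least $T+1$ of the $\omega_i$ equal 1.*
2. *Splitting of a previously inserted, not yet split, form $h$ by a silent form $f$. A group of $T+1$ rows $h\le1$ becomes $h+\omega_if\le1$, where $|\omega_i|\le1$ and some $\omega_i$ equals 1. The form $h$ need no longer be silent.*

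**Proof.** For insertion, intersect $[-1,1]^{3T+2}$ with the at most $T$ homogeneous orthogonality equations. A vertex of this polytope has at least $2T+2$ coordinates equal to $\pm1$. Take this vertex or its negative.

For splitting, at most $T$ homogeneous equations in $T+1$ unknowns have a nonzero solution. Divide it by a coordinate of largest absolute value. ∎

### 3.3 Restoring the Lost Dimensions: Goal and Assumptions

**The goal.** At the start of each stage, we want both blocks to look unconstrained and unexplored at a suitable scale.

A *frame of level $\ell$* consists of the following data:

- an invertible affine map $z=z(\pi)$ of $\mathbf R^d$, common to both blocks;
- for each block, an affine function $P(\pi,q)$;
- for each block, a linear map $r(u)=(\theta(u),\tau(u),\eta(u))\in\mathbf R^D$;
- for each block, a subspace $E\subset\mathbf R^J$ of dimension at most $(\ell+1)(D+1)$.

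We require four properties, in which "old rows" are those written before stage $\ell$. Old rows are never changed again.

- **(F0)** If $\pi_1=\pi_2$, then $q_1+q_2=\mathrm{const}+\dfrac{\sigma^\ell}{d\Lambda^2}(P_1+P_2)$, where $\sigma=\dfrac1{4\Lambda^5}$.
- **(F1)** The coordinates of $r$ are silent at the start of stage $\ell$. Both $r$ and the old rows depend on $u$ only through its orthogonal projection onto $E$.
- **(F2)** The old rows imply $P\le\tau-\Lambda\|z-\theta\|_\infty$.
- **(F3)** For every $\bar r=(\bar\theta,\bar\tau,\bar\eta)$ with $\|\bar r\|_\infty\le\Lambda$, some $(\pi,q,u)$ in the box satisfies the old rows and
$$r(u)=\bar r,\quad z=\bar\theta,\quad P=\bar\tau,\quad u\in E,\quad \|u\|_2\le\frac{\ell+1}{K+1}.$$

A frame of level 0 is given by $z=\Lambda\pi$, $P=d\Lambda^2q$, $r=r^0$, and the span $E$ of the first $D$ coordinate vectors. Here (F2) is just (4).

**Preliminaries.** During a stage we insert forms $h(r(u))$, with $h$ linear on $\mathbf R^D$, and we answer tasks using the current matrices. Every stage begins by inserting the $2D$ *box forms* $\pm r_j/\Lambda$ in both blocks.

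For a block, let $\mathcal H$ be the set of forms inserted in the current stage, and put

$$
Q=\{r\in\mathbf R^D:h(r)\le1\ \ \forall h\in\mathcal H\},\qquad U=\mathrm{span}\{r(u):u\text{ recorded}\}.
$$

By (F1), only answers from the current stage contribute to $U$. A form $h$ may be inserted whenever it vanishes on the current $U$.

We end a stage when the following holds.

> **Condition R.** *There are $\gamma_1=-\gamma_2\in\mathbf R^d$ with $\|\gamma_k\|_1\le\Lambda/2$, and points $r_k^c=(\theta^c,\tau_k^c,\eta_k^c)$ with a common $\theta^c$. With $g_k(r)=\tau-\langle\gamma_k,\theta\rangle$, they satisfy, for $k=1,2$:*
>
> *(a) $|h(r)|\le1$ whenever $h\in\mathcal H_k$ and $\|r-r_k^c\|_\infty\le1/\Lambda$;*
>
> *(b) $g_k(r)\le g_k(r_k^c)-\frac12$ for all $r\in U_k\cap Q_k$.*

**Lemma 3.** *Suppose Condition R holds in stage $\ell<K$. Splitting each form of $\mathcal H_1$ and $\mathcal H_2$ once produces matrices that have a frame of level $\ell+1$.*

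The proof writes $r$ as an explored part plus a silent part, in the spirit of Balas's formulation of a convex hull [2]. Condition (b) then imposes an exact penalty on the explored part.

**Proof.** We treat each block separately.

*i. The change of the matrix.* By the choice of $J$, there are $D+1$ orthonormal vectors orthogonal to $E$ and to all recorded $u$. Let $(\xi(u),\mu(u))\in\mathbf R^D\times\mathbf R$ be $B$ times the inner products of $u$ with them. Let $E^+$ be the span of $E$ and these vectors.

With $\Pi$ the orthogonal projector onto $U$, define

$$
r'=(I-\Pi)r+\Pi\xi,\qquad \lambda=r-r'\in U,\qquad w=r'-\mu r^c .
$$

The form $\mu$ and the coordinates of $r'$ and $w$ are silent. Split each $h\in\mathcal H$ by $\mu-h(r')$.

Write $w=(w_\theta,w_\tau,w_\eta)$ and $\rho=\Lambda^{-3}$. The new frame is

$$
z^+=\frac{z-\theta^c}\rho,\qquad 
P^+=\frac{P-\tau^c-\langle\gamma,z-\theta^c\rangle}\sigma,\qquad 
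r^+=\Big(\frac{w_\theta}\rho,\frac{g(w)}\sigma,\frac{w_\eta}\rho\Big).
$$

Property (F1) is immediate. Property (F0) follows from $\gamma_1+\gamma_2=0$.

*ii. Property (F2).* The split rows with $\omega_i=1$ say that

$$
h(\lambda)\le1-\mu\qquad\forall h\in\mathcal H .
$$

The box forms give $\|\lambda\|_\infty\le\Lambda(1-\mu)$. Thus $\mu\le1$ and $\lambda\in(1-\mu)(U\cap Q)$, including when $\mu=1$.

We have $r-r^c-w=\lambda-(1-\mu)r^c$, and $\|r^c\|_\infty\le\Lambda$ by (a). Therefore $\|r-r^c-w\|_\infty\le2\Lambda(1-\mu)$, and (b) gives

$$
g(r-r^c-w)\le-\frac{1-\mu}2\le-\frac{\|r-r^c-w\|_\infty}{4\Lambda}.\tag{5}
$$

Consequently,

$$
\begin{aligned}
\sigma P^+&\le g(r-r^c)-\langle\gamma,z-\theta\rangle-\Lambda\|z-\theta\|_\infty&&[\text{old (F2)}]\\
&\le g(r-r^c)-\tfrac\Lambda2\|z-\theta\|_\infty&&[\|\gamma\|_1\le\Lambda/2]\\
&\le g(w)-\tfrac1{4\Lambda}\big(\|\theta-\theta^c-w_\theta\|_\infty+\|z-\theta\|_\infty\big)&&[\text{by (5)}]\\
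&\le\sigma\tau^+-\tfrac\rho{4\Lambda}\|z^+-\theta^+\|_\infty .
\end{aligned}
$$

Since $\rho/(4\Lambda)=\sigma\Lambda$, this is the new (F2).

*iii. Property (F3).* Given $\|\bar r\|_\infty\le\Lambda$, put

$$
\bar w=\big(\rho\bar\theta,\ \sigma\bar\tau+\rho\langle\gamma,\bar\theta\rangle,\ \rho\bar\eta\big),\qquad \tilde r=r^c+\bar w .
$$

Then $\|\bar w\|_\infty\le\rho\Lambda^2=1/\Lambda$. By (a), $|h(\tilde r)|\le1$ for all $h\in\mathcal H$. In particular, $\|\tilde r\|_\infty\le\Lambda$.

Take the point that the old (F3) provides for $\tilde r$. Add to its $u$ the combination of the new orthonormal vectors that makes $\xi=\tilde r$ and $\mu=1$. This raises $\|u\|_2$ by at most $(D+1)\Lambda/B=1/(K+1)$, so $u$ stays in the box. It affects neither $r$ nor the old rows.

Now $r'=\tilde r$ and $w=\bar w$. The unsplit rows of this stage hold because $|h(\tilde r)|\le1$. The split rows hold because

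$$
h(\tilde r)+\omega_i\big(1-h(\tilde r)\big)\le1 .
$$

Finally, substitution gives $r^+=\bar r$, $z^+=\bar\theta$ and $P^+=\bar\tau$. ∎

### 3.4 Restoring the Lost Dimensions: Construction and Main Result

It remains to answer tasks while reaching Condition R. We give two kinds of stage. The first works for every $d$ and $p$. The second absorbs many calls when $d$ is large compared with $p$.

**Lemma 4.** *A stage can answer one task for a prescribed block and reach Condition R, inserting at most $4D$ forms per block.*

**Proof.** Let $s=p+1$, so that $\Lambda\ge8s^4$. Let $\theta_1$ denote the first coordinate of $\theta$. Define forms $h_1,\dots,h_s$ by $h_j=\eta_{j-2}$ for $j\ge3$, and

$$
h_1=2\theta_1-\frac\tau4+\sum_{j\ge3}(j-2)h_j,\qquad h_2=\frac\tau4-\theta_1-\sum_{j\ge3}(j-1)h_j .
$$

Then $\sum_jh_j=\theta_1$ and $4\sum_jjh_j=\tau$. The coefficient vector of each $h_j$ has $\ell_1$-norm at most $s^2$.

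Insert all $\pm h_j$ in the prescribed block and answer its task. Afterwards $\dim U\le p$.

For $1\le i\le s$, set

$$
g^i=\tau-(4i-2)\theta_1=\sum_j(4j-4i+2)h_j,\qquad G_i=\sum_j|4j-4i+2|\le4s^2 .
$$

Let $\chi^i\in\mathbf R^s$ have entries $-1$ for $j<i$ and $+1$ for $j\ge i$. Writing $\mathbf h=(h_1,\dots,h_s)$, we have

$$
G_i-g^i(r)\ge2\|\mathbf h(r)-\chi^i\|_1\qquad\forall r\in Q .
$$

We claim that $g^i\le G_i-1$ on $U\cap Q$ for some $i$. Otherwise, for every $i$ the subspace $\mathbf h(U)$ contains a vector at $\ell_1$-distance less than $\frac12$ from $\chi^i$. The vectors $\chi^i-\chi^{i+1}$ for $i<s$, together with $\chi^s+\chi^1$, are twice the $s$ coordinate vectors. So $\mathbf h(U)$ contains the columns of a strictly diagonally dominant $s\times s$ matrix. This contradicts $\dim U\le p$.

Fix such an $i$. For the prescribed block, take $\gamma=(4i-2,0,\dots,0)$, and define $r^c$ by

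$$
\mathbf h(r^c)=\Big(1-\frac1{8s^2}\Big)\chi^i,\qquad \theta_2^c=\dots=\theta_d^c=0 .
$$

Then $g^i(r^c)\ge G_i-\frac12$, which gives (b). Also $|\theta_1^c|\le s$, $\|r^c\|_\infty\le4s^2$ and $s^2/\Lambda\le1/(8s^2)$, which give (a). Clearly $\|\gamma\|_1\le4s\le\Lambda/2$.

The other block has only box forms, and its $U$ is $\{0\}$. For it, take $-\gamma$ and the point $(\theta^c,\Lambda/2,0)$. Condition (a) is clear. Its form $g$ has value at least $\Lambda/2-4s^2\ge\frac12$ at this point, which gives (b). ∎

**Lemma 5.** *If $\nu\ge1$, a stage can answer $\nu$ successive calls and reach Condition R, inserting at most $4D$ forms per block.*

**Proof.** Number the tasks $1,\dots,2\nu$, with odd numbers belonging to block 1 and even numbers to block 2.

For $j=1,\dots,2\nu+1$, once tasks $1,\dots,j-1$ have been answered, choose a unit vector $a_j\in\mathbf R^d$. Take it orthogonal to $a_1,\dots,a_{j-1}$ and to all vectors $\theta(u)$ recorded in those answers. This imposes at most $2\nu(p+1)<d$ equations. Put $a_{2\nu+2}=0$, and define

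$$
h_0=\tau,\qquad h_1=\tau-\langle a_1,\theta\rangle,\qquad h_j=\langle a_{j-1}-a_j,\theta\rangle\quad(2\le j\le2\nu+2).
$$

Forms with odd index go to block 1, and those with even index go to block 2. We insert $h_0$ at the start, $h_j$ just before answering task $j$ for $1\le j\le2\nu$, and the last two forms after task $2\nu$.

These insertions are allowed. The forms $h_0$ and $h_1$ precede all answers of the stage. When $h_j$ with $j\ge2$ is inserted, its block has answered only tasks numbered at most $j-2$. Both $a_{j-1}$ and $a_j$ are orthogonal to the vectors $\theta(u)$ recorded there. In particular, the last form of each block vanishes on that block's final $U$.

Let

$$
\gamma_1=-\gamma_2=\sum_{j=1}^{2\nu+1}(-1)^{j-1}a_j ,
$$

so that $\|\gamma_k\|_1\le d$. Then $g_k$ is the sum of the forms $h_j$ of block $k$. Their number is $t_1=\nu+1$ for block 1 and $t_2=\nu+2$ for block 2, and $t_k\le d$. Since one of them vanishes on $U_k$,

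$$
g_k\le t_k-1\quad\text{on }U_k\cap Q_k .
$$

With $\alpha=1-1/(2d)$, take

$$
\theta^c=\alpha\sum_{j=1}^{2\nu+1}(2\nu+2-j)a_j,\qquad \tau_1^c=\alpha(2\nu+2),\qquad\tau_2^c=\alpha,\qquad\eta_k^c=0 .
$$

Every $h_j$ equals $\alpha$ at the point $r_k^c$ of its block. Hence $g_k(r_k^c)=\alpha t_k\ge t_k-\frac12$, proving (b).

The coefficient vector of each $h_j$ has $\ell_1$-norm at most $2d$. Moreover, $\alpha+2d/\Lambda\le1$ and $\|r_k^c\|_\infty\le d^2$. This proves (a). ∎

We can now state the main result.

**Theorem 1.** *Let $n_2,m_2\ge0$ with $d=n_2+m_2\ge1$, let $p,N\ge1$, and put $\kappa=\max\{1,d/p\}$. Consider a deterministic method that makes at most $N$ calls of width $p$ under Assumption S. There are two normalized problems (1), each with $n_2$ linking variables, $m_2$ linking constraints and two diagonal blocks, with the following properties.*

1. *They differ only in $A^{11}$, and they have $n_1=O(pN+d)$ and $m_1=O((pN+d)^2)$.*
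2. *The method can be given the same valid answers on both.*
3. *Their optimal values differ by more than*
$$
\varepsilon_N=(d+p)^{-300N/\kappa-60}.
$$

*Consequently, the method fails to return an $\varepsilon_N$-solution of at least one of them.*

**Proof.** Run the method on the known data of Section 3.2, starting from the frame of level 0.

If $\nu\ge1$, answer $\nu$ calls per stage by Lemma 5. If $\nu=0$, answer the two tasks of each call in two successive stages by Lemma 4. End each stage with Lemma 3. If the calls run out, complete the $K$ stages without recording anything further.

Every tentative problem is normalized by Lemma 1, so each task has an answer when it is posed. By Lemma 2, all answers stay valid afterwards. We arrive at a frame of level $K$, having inserted at most $4DK$ forms per block. There is room for one more.

For the first problem, insert $\tau$ in both blocks. For the second, insert $2\tau$ instead. These forms are silent, so all answers are valid for both problems.

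By (F2), we have $P_1+P_2\le2$ in the first problem and $P_1+P_2\le1$ in the second. Apply (F3) in both blocks, with $\bar r=(0,1,0)$ for the first problem and $\bar r=(0,\frac12,0)$ for the second. The resulting points satisfy the new rows and attain these bounds. They have a common port, since $z=0$ in both blocks.

By Lemma 1 and (F0), the two optimal values differ by exactly $\sigma^K/(8d\Lambda^2)$. Since $D\ge2$, we have $\Lambda\le D^7$, $\sigma\ge D^{-37}$ and $8d\Lambda^2\le D^{18}$. Together with (3), this gives

$$
\frac{\sigma^K}{8d\Lambda^2}\ge D^{-37K-18}\ge D^{-296N/\kappa-55}>\varepsilon_N .
$$

The method returns the same point $\hat x$ on both problems, and $F(\hat x)$ depends only on the known data. If $\hat x$ were an $\varepsilon_N$-solution of both, then both optimal values would lie in $[F(\hat x)-\varepsilon_N,\,F(\hat x)]$, which is impossible. ∎

A method that guarantees accuracy $\varepsilon$ in $N$ calls must therefore have $\varepsilon>\varepsilon_N$. For $\varepsilon\le(d+p)^{-120}$, this yields (2). Combined with Proposition 1, it gives the following for deterministic methods on normalized two-block problems in this range of $\varepsilon$.

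- For $p=1$, the worst-case number of calls lies between $\Omega(d\ln(1/\varepsilon)/\ln(d+1))$ and $O(d\ln(1/\varepsilon))$.
- For $d=1$, it is $\Theta(\ln(1/\varepsilon)/\ln(p+1))$.

**Remark 1.** For $d=p=1$, the hard problems have $n_1=O(N)$. So with a single linking variable or constraint, a deterministic method needs $\Omega(n_1)$ calls in the worst case to find $\mathrm{Opt}$ exactly. Up to a constant, this is the cost of reading $A^{11}$ column by column.

**Remark 2.** The numerical constants have not been optimized. We do not know whether the factor $\ln(d+1)$ between the bounds can be removed. The construction adapts the matrix to the method, and it gives no lower bound for randomized methods.
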